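\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ty}{\tilde{\mathbf{y}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Eigenvalues from the Norm of Online PCA:\\ Distribution-Free Root-$n$ Estimation Down to a Sharp Threshold}
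\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Gaussian spiked model, the norm of the iterate of Implicitly Normalized Online PCA (INO-PCA) settles at the leading population eigenvalue, although its direction never reaches the eigenvector. We trace this to an identity that holds for every distribution, and use it to estimate the eigenvalue when the dimension $p$ is proportional to the sample size $n$ and the coordinates are arbitrarily dependent. Under a spectral gap and bounded fourth moments, a norm-weighted average of the iterate over orderings of the data yields error $O(n^{-1/2})$ whenever an explicit parameter $\rho$ stays below one. With slightly more than four moments the error is asymptotically normal. For Gaussian data, $\rho=1$ is the Baik--Ben Arous--P\'ech\'e (BBP) threshold, and the variance equals that of the classical Gaussian estimator. The threshold is information-theoretically sharp for bounded Gaussian scale mixtures with any bulk spectrum. When $p\log n=o(n)$, one pass suffices: the time-averaged norm of INO-PCA matches an oracle that knows the eigenvector. In contrast, every function of the sample covariance matrix has worst-case error $\Omega(p/n)$, even for sub-Gaussian data.
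\end{abstract}

\noindent\textbf{Keywords:} online learning algorithms, principal component analysis, spiked covariance model, phase transition, distribution-free estimation, U-statistics.

\section{Introduction}

The leading eigenvalue of a covariance matrix measures the strength of its first principal component. In high dimensions the sample eigenvalue typically overestimates it by an amount of order $p/n$, which exceeds the sampling error $n^{-1/2}$ once $p\gg\sqrt n$. Random matrix theory computes this bias, and the threshold below which the component is lost, for data that are Gaussian or built from independent coordinates \citep{bbp,bs,paul,baiyao}. Inverting the bias formula gives the standard corrected estimators \citep{mestre,baiding}. These corrections depend on the model, and they can fail when signal and noise are uncorrelated but dependent.

An observation of \citet{dd} points to another route. Their algorithm, INO-PCA, lets the norm of the iterate evolve where the method of \citet{oja} resets it. In the Gaussian spiked model with signal-to-noise ratio $\omega$ and learning rate $\tau$, the informative steady state of their limiting equations has cosine similarity and norm
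\[
Q_s^2=\frac{\omega^2+\omega-\tau/2}{\omega^2+\omega+\tau\omega/2},\qquad \lambda_s=1+\omega .
\]
The direction is wrong by an amount that depends on $\tau$. The norm is exactly the population eigenvalue, and no correction has been applied to it. Demir and Do\u{g}an ask whether the norm can carry information that an algorithm can use. We study the statistical form of that question:

\medskip
\noindent\textit{Does the mechanism behind this exact value work for arbitrary data, and how far into the high-dimensional regime does it allow the leading eigenvalue to be estimated at the parametric rate?}
\medskip

Without a model for the coordinates, the known general methods are higher-order bias corrections for smooth functionals \citep{robins,zlz,kl}. For functionals of finite smoothness they reach the parametric rate when $p\le n^{\alpha}$ with $\alpha<1$. For analytic functionals, \citet{ck} reach $p\log^2n=o(n)$. These guarantees stop short of the proportional regime. We cover that regime up to an exact threshold, and we show that in the Gaussian model nothing is lost by dropping the model.

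\noindent Our contributions are the following.
\begin{itemize}
\item We construct a polynomial-time estimator of the leading eigenvalue, and of each entry of its eigenprojector, with error $O(n^{-1/2})$ when $p$ is proportional to $n$. It needs a spectral gap, four moments and $\rho<1$. We also prove a central limit theorem with an explicit variance (Theorem~\ref{thm:main}).
\item We prove that the threshold $\rho=1$ cannot be improved (Theorem~\ref{thm:sharp}). For an isotropic noise with kurtosis at most $3\kappa$, the critical signal strength is exactly $\sqrt{\kappa p/n}$.
\item We prove that the time-averaged norm of INO-PCA matches the known-eigenvector oracle when $p\log n=o(n)$, in one pass with $O(p)$ memory (Theorem~\ref{thm:online}).
\item We prove that no function of the sample covariance matrix has comparable accuracy (Theorem~\ref{thm:cov}). The norm of one online iterate thus carries information that is absent from the input of batch PCA.
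\end{itemize}

Section~\ref{sec:setting} defines the problem and the estimators. Section~\ref{sec:results} states the results, and Section~\ref{sec:examples} gives examples. Section~\ref{sec:informal} explains the arguments informally. Complete proofs are in the appendices.

\paragraph{Notation}
Vectors are boldface. We write $\norm{\cdot}$ for the Euclidean or operator norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\norm{\cdot}_{L^r}$ for the $L^r$ norm of a random variable. Matrices carry the Frobenius inner product, and $(n)_j=n(n-1)\cdots(n-j+1)$. Limits are taken as $n\to\infty$, and inequalities are asserted for all large $n$. The constants $c,C>0$ do not depend on $n$ and may change between lines.

\section{Setting and the proposed estimators}\label{sec:setting}

\subsection{Problem formulation}

We observe independent copies $\by_1,\dots,\by_n$ of a centered vector $\by\in\R^p$. The dimension and the law may depend on $n$. Let $\Sigma=\E\by\by^\top$ have eigenvalues $\sigma_1>\sigma_2\ge\dots\ge\sigma_p$ and orthonormal eigenvectors $\bu=\bu_1,\dots,\bu_p$. Put
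\[
A_k=\by_k\by_k^\top,\qquad \Delta_k=A_k-\Sigma,\qquad \Pi=\bu\bu^\top .
\]
For fixed constants $\gamma,K>0$ and $\delta\in(0,1)$, we use two assumptions.
\begin{itemize}
\item[(G)] $p\le\gamma n$, \ $\sigma_1\ge1/K$, \ and $\sigma_2\le(1-\delta)\sigma_1$.
\item[(M$_q$)] $\E|\ip{\by}{\bv}|^q\le K$ for every unit vector $\bv$.
\end{itemize}
We do not assume independent coordinates, concentration of quadratic forms, or independence of $\ip{\by}{\bu}$ from the rest of $\by$.

\subsection{Proposed estimators}

After dividing the iterate of \citet{dd} by $\sqrt p$ and setting $\eta=\tau/p$, INO-PCA reads
\begin{equation}\label{eq:ino}
\bw_k=(1-\eta)\bw_{k-1}+\eta A_k\frac{\bw_{k-1}}{\lambda_{k-1}},\qquad \lambda_k=\norm{\bw_k}.
\end{equation}

\paragraph{The one-pass estimator.}
Let $m=\lceil\sqrt{n\log n/\eta}\,\rceil$. On the first $m$ samples, run Oja's iteration $\bz_k=(I+\eta A_k)\bz_{k-1}$ from $\bz_0\sim N(0,I)$, and let $\hat\bu=\bz_m/\norm{\bz_m}$. Set $\bw_{2m}=\big(m^{-1}\sum_{k=m+1}^{2m}\ip{\by_k}{\hat\bu}^2\big)\hat\bu$. Run \eqref{eq:ino} on the remaining samples and output
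\begin{equation}\label{eq:bar}
\bar\lambda=\frac1{n-3m}\sum_{k=3m}^{n-1}\lambda_k .
\end{equation}

\paragraph{The order-averaged estimator.}
From a random start, Oja's iteration needs on the order of $p\log p$ samples \citep{dey}. To reach $n\asymp p$ we average over orderings of the data. With $\eta=1$, the recursion \eqref{eq:ino} gives $\lambda_0\cdots\lambda_{L-1}\bw_L=A_L\cdots A_1\bw_0$. The average of this norm-weighted iterate over all orderings is $U_L\bw_0$, where
\begin{equation}\label{eq:U}
U_L=\frac1{(n)_L}\sum_{i_1,\dots,i_L\ \text{distinct}}A_{i_1}\cdots A_{i_L}.
\end{equation}
We define
\[
\hat\sigma=\big(\max\{\tr U_L,0\}\big)^{1/L},\qquad \hat\Pi=U_L/\tr U_L ,
\]
with $\hat\Pi=0$ if the trace vanishes.

\begin{rem}[Relation to earlier estimators]
The idea of reading an eigenvalue from the norm of an iterate appears in the CCIPCA algorithm of \citet{weng}, which is \eqref{eq:ino} with decreasing steps. Products over distinct samples were used by \citet{kv} to estimate spectral moments of data with independent components. Self-avoiding walks of logarithmic length, evaluated by color coding \citep{ayz}, reach sharp thresholds in models with independent noise entries \citep{hs,dhs}. \citet{ck} use U-statistics of logarithmic order and random permutations of the data. We therefore claim no novelty for the form of \eqref{eq:U}. Our contribution is the exact threshold and limit law for the eigenvalue under arbitrary dependence, together with the one-pass theorem and the lower bounds.
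\end{rem}

\subsection{Transition to theoretical analysis}

Three quantities describe the behavior of $\hat\sigma$. Let
\[
R=\sum_{i\ge2}\frac{\bu_i\bu_i^\top}{\sigma_1-\sigma_i},\qquad \ty=R^{1/2}\by,\qquad \tilde\Sigma=\E\ty\ty^\top,\qquad B_0=\E\big[\ip{\by}{\bu}^2\ty\ty^\top\big].
\]
The first is the positive semidefinite operator $\cK B=n^{-1}\E[(\ty^\top B\ty)\ty\ty^\top]$ on $p\times p$ matrices. The second is its norm,
\begin{equation}\label{eq:rho}
\rho=\frac1n\sup_{\norm{B}_F\le1}\E(\ty^\top B\ty)^2 .
\end{equation}
Under (G) and (M$_4$) we always have $\rho\le Cp/n$; see Lemma~\ref{lem:T}. The third, defined when $\rho<1$, is
\begin{equation}\label{eq:V}
V_n=\Var\big(\ip{\by}{\bu}^2\big)+\frac2n\big\langle B_0,(I-\cK)^{-1}B_0\big\rangle .
\end{equation}

\section{Main theoretical results: eigenvalue estimation in high dimensions}\label{sec:results}

\begin{thm}[Distribution-free estimation]\label{thm:main}
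Assume {\rm(G)}, {\rm(M$_4$)} and $\rho\le1-\delta$. Let $L$ be an integer with $16\delta^{-2}\log n\le L\le\log^2n$.
\begin{enumerate}
\item[(a)] $\hat\sigma=\sigma_1+O_P(n^{-1/2})$. For any deterministic unit vectors $\ba,\bb$,
\[
\ba^\top\hat\Pi\bb=\ip{\ba}{\bu}\ip{\bb}{\bu}+O_P(n^{-1/2}).
\]
\item[(b)] If {\rm(M$_q$)} holds for some $q>4$ and $\liminf V_n>0$, then
\[
\sqrt{n/V_n}\,(\hat\sigma-\sigma_1)\xrightarrow{d}N(0,1).
\]
\item[(c)] Both statements hold with $U_L$ replaced by a randomized approximation that takes $e^{O(L)}n^{O(1)}$ arithmetic operations. This is polynomial in $n$ when $L=O(\log n)$.
\end{enumerate}
\end{thm}

The proof is in Appendices~\ref{app:net} and~\ref{app:main}. Since the sequence of laws is arbitrary, the conclusions are uniform over the class defined by the assumptions. The next theorem shows that $\rho=1$ is a limit for all estimators.

\begin{thm}[Sharpness of the threshold]\label{thm:sharp}
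Fix $\sigma>0$ and a bounded random variable $\zeta>0$ with $\E\zeta^2=1$, and put $\kappa=\E\zeta^4$. Let $p\le\gamma n$, and let $\Sigma_0$ have eigenvalues $d_i\in(0,(1-\delta)\sigma]$. Let $P_0$ be the law of $\zeta\bz$, where $\bz\sim N(0,\Sigma_0)$ is independent of $\zeta$. Suppose that
\[
\rho_0=\frac\kappa n\sum_i\frac{d_i^2}{(\sigma-d_i)^2}\qquad\text{satisfies}\qquad\liminf\rho_0>1 .
\]
Then there is a finite family of uniformly sub-Gaussian laws $P_\bv$, each with $\sigma_1=\sigma$, $\sigma_2\le(1-\delta)\sigma$ and $\rho=\rho_0+o(1)$, such that the uniform mixture of the $P_\bv^{\otimes n}$ is contiguous to $P_0^{\otimes n}$. In particular, an estimator of the leading eigenvalue that is consistent under $P_0$ errs by at least $\delta\sigma/2$ under some $P_\bv$, with probability tending to one.
\end{thm}

The matrix $\Sigma_0$ may have a separated eigenvalue of its own. Take $\Sigma_0=I+\omega\mathbf e_1\mathbf e_1^\top$, with $\kappa p/(n\omega^2)$ slightly above one and $\sigma$ slightly above $1+\omega$. Then all the laws involved have a spectral gap and have $\rho$ as close to one as desired. So no constant larger than one can replace the threshold in Theorem~\ref{thm:main}, even if only consistency is required.

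Two special cases make the threshold concrete. They are proved, with Theorem~\ref{thm:sharp}, in Appendix~\ref{app:sharp}.

\begin{cor}[Gaussian data]\label{cor:gauss}
For Gaussian data satisfying the assumptions of Theorem~\ref{thm:main},
\[
\rho=\frac1n\sum_{i\ge2}\frac{\sigma_i^2}{(\sigma_1-\sigma_i)^2}+O(1/n),\qquad V_n=\frac{2\sigma_1^2}{1-\rho}+o(1).
\]
\end{cor}

\begin{cor}[Phase transition under a kurtosis bound]\label{cor:kurt}
Fix $\omega>0$ and $\kappa\ge1$, and let $p/n\to\gamma_*\in(0,\infty)$. Consider the laws with $\Sigma=I+\omega\bu\bu^\top$ that satisfy {\rm(M$_4$)} for a sufficiently large $K$ and have $\E\ip{\by}{\bv}^4\le3\kappa$ for all unit $\bv\perp\bu$.
If $\omega>\sqrt{\kappa\gamma_*}$, then Theorem~\ref{thm:main} applies to the whole class, for some $\delta>0$. If $\omega<\sqrt{\kappa\gamma_*}$, then there is a law with covariance $I$ that no test can distinguish from this class with vanishing error probabilities.
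\end{cor}

We now return to the online algorithm itself.

\begin{thm}[The norm of INO-PCA matches the oracle]\label{thm:online}
Assume {\rm(G)}, {\rm(M$_8$)} and $p\log n=o(n)$. Choose $\eta$ with $\eta(p+\sqrt n)\to0$ and $\eta n/\log n\to\infty$, for example $\eta=\sqrt{\log n/(n(p+\sqrt n))}$. Then the one-pass estimator \eqref{eq:bar} satisfies
\[
\bar\lambda=\frac1n\sum_{k=1}^n\ip{\by_k}{\bu}^2+o_P(n^{-1/2}).
\]
\end{thm}

\begin{thm}[The sample covariance matrix is not enough]\label{thm:cov}
There are absolute constants $c,c_0>0$ with the following property. For large $n$ and $2\le p\le c_0n$, there is a class $\mathcal P$ of uniformly sub-Gaussian laws, each with covariance $\frac12(I+\omega\bu\bu^\top)$ for some $\omega\in[3,4]$ and with $\rho\le1/2$, such that every measurable function $\psi$ of $\hat\Sigma=n^{-1}\sum_kA_k$ satisfies
\[
\sup_{P\in\mathcal P}P^{\otimes n}\big(|\psi(\hat\Sigma)-\sigma_1|\ge c\,p/n\big)\ge c .
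\]
\end{thm}

These are proved in Appendices~\ref{app:online} and~\ref{app:cov}. For $\sqrt n\ll p\ll n/\log n$, the norm of INO-PCA therefore improves on every function of $\hat\Sigma$ by a factor of order $p/\sqrt n$ in the worst case over $\mathcal P$. For $p=\lfloor c_0n\rfloor$, no function of $\hat\Sigma$ is uniformly consistent on $\mathcal P$, while $\hat\sigma$ has error $O_P(n^{-1/2})$.

\begin{rem}[Confidence intervals]
If $k\rho\le1-\delta$ for a fixed $k\ge2$, split the sample into $k$ equal groups. Under the conditions of Theorem~\ref{thm:main}(b), the group estimates are independent and asymptotically normal with a common variance. Student's $t$ interval computed from them has asymptotically exact coverage, as in \citet{im}, and no estimate of $V_n$ is needed.
\end{rem}

\section{Examples}\label{sec:examples}

In these examples $p/n\to\gamma_*>0$.

\paragraph{Example 1: the Gaussian spiked model.}
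For $\by\sim N(0,I+\omega\bu\bu^\top)$, the model of \citet{dd}, we have $\rho\to\gamma_*/\omega^2$. Theorem~\ref{thm:main} applies for every $\omega$ above the BBP threshold $\sqrt{\gamma_*}$ and gives
\[
\sqrt n\,(\hat\sigma-1-\omega)\xrightarrow{d}N\Big(0,\frac{2(1+\omega)^2}{1-\gamma_*/\omega^2}\Big).
\]
The top sample eigenvalue is centered at $(1+\omega)(1+\gamma_*/\omega)$ and has asymptotic variance $2(1+\omega)^2(1-\gamma_*/\omega^2)$ \citep{paul}. The centering has derivative $1-\gamma_*/\omega^2$ in $\omega$. Inverting it gives exactly the variance of $\hat\sigma$.

\paragraph{Example 2: heavy tails.}
Multiply the vector of Example~1 by an independent $\zeta>0$ with $\E\zeta^2=1$ and $\mathbb P(\zeta>t)\asymp t^{-5}$. The top sample eigenvalue is at least $\max_k\norm{\by_k}^2/n$, which diverges. The estimator $\hat\sigma$ is still asymptotically normal at rate $n^{-1/2}$ whenever $\omega^2>\gamma_*\E\zeta^4$.

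\paragraph{Example 3: signal and noise at different times.}
Let $\gamma_*$ be small. Under one law, a sample is $N(0,I+3\bu\bu^\top)$ or zero, with equal probabilities. Here $\sigma_1=2$ and the top sample eigenvalue tends to $2+4\gamma_*/3$. Under another law, a sample is $N(0,I-\bu\bu^\top)$ or $N(0,b\,\bu\bu^\top)$, with equal probabilities. Here $\sigma_1=b/2$ and the top sample eigenvalue tends to $b/2$. For $b$ near $4+8\gamma_*/3$ the two outliers agree. Theorem~\ref{thm:cov} shows that the rest of $\hat\Sigma$ cannot reliably tell the laws apart either.

\section{Informal derivation of the main theoretical results}\label{sec:informal}

Let $Q_k=\ip{\bu}{\bw_k}/\lambda_k$. A fresh sample is independent of the current iterate, and $\bu^\top\Sigma=\sigma_1\bu^\top$. Hence, for every distribution,
\begin{equation}\label{eq:identity}
\E\big[\ip{\bu}{\bw_{k+1}-\bw_k}\mid\bw_k\big]=\eta\,Q_k(\sigma_1-\lambda_k).
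\end{equation}
In a steady state with $Q\ne0$ the norm must balance at $\sigma_1$, however poor the direction is. To reach accuracy $n^{-1/2}$ we sum \eqref{eq:identity} over time. The boundary term is negligible because $\ip{\bu}{\bw_k}$ fluctuates only on the scale $\sqrt\eta$, which we prove from the contraction of the chain.

The same independence gives $\E U_L=\Sigma^L$, and $\Sigma^L$ is close to $\sigma_1^L\Pi$ when $L$ is a large multiple of $\log n$. Expanding in the $\Delta_k$ gives
\[
\hat\sigma-\sigma_1\approx\sum_{j\ge1}H_j,\qquad H_j=\frac1{(n)_j}\sum_{i_1,\dots,i_j\ \text{distinct}}\bu^\top\Delta_{i_1}R\Delta_{i_2}\cdots R\Delta_{i_j}\bu .
\]
This resembles the perturbation series of the sample eigenvalue, with the repeated indices that cause its bias removed.

The variance of $H_j$ is a sum over $j!$ permutations. Bounding each by the identity term gives roughly $j!\rho^{j-1}/n$, which is useless when $\rho$ is constant and $j\asymp\log n$. We show that only the identity and the reversal matter. Each permutation defines a network of fourth-moment tensors, and each adjacency that it breaks costs a fixed negative power of $n$. For Gaussian data this follows from Wick's formula. For general data we obtain it by contracting the network in a random order.

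\section{Conclusion}

The exact steady-state norm of INO-PCA comes from an identity that does not depend on the distribution. It leads to root-$n$ estimation of the leading eigenvalue in the proportional regime, with the Gaussian threshold and variance in the Gaussian case, and to an oracle-efficient one-pass estimator when $p\log n=o(n)$. The sample covariance matrix does not contain the information that these estimators use.

The results have three limitations. The order-averaged estimator stores the data, and the degree of its polynomial running time is large. The guarantees are asymptotic. Finally, the threshold is proved sharp for Gaussian scale mixtures and hence in the worst case; a smaller model that is known in advance may allow a lower one.

\appendix

\section{Bounds for networks and chains}\label{app:net}

In Appendices~\ref{app:net}, \ref{app:main} and~\ref{app:online} we rescale the data so that $\sigma_1=1$. This changes only the constants. Assume (G) and (M$_4$). Vectors and matrices in this appendix may be complex. Let $T$ be the tensor
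\[
T_{abcd}=\E[\Delta_{ab}\Delta_{cd}]=\E[y_ay_by_cy_d]-\Sigma_{ab}\Sigma_{cd}.
\]

\begin{lem}\label{lem:T}
Let $0\le d\le4$. If $4-d$ slots of $T$, or of $\E\by^{\otimes4}$, are contracted with unit vectors, the resulting tensor has Frobenius norm at most $Cp^{d/4}\le Cn^{d/4}$. In particular, $\rho\le Cp/n$.
\end{lem}

\begin{proof}
Let $\ba_l$ be the unit vectors and let $\by'$ be an independent copy of $\by$. For $\E\by^{\otimes4}$ the squared norm is at most
\[
\E\Big[|\ip{\by}{\by'}|^d\prod_{l=1}^{4-d}|\ba_l^\top\by|\,|\ba_l^\top\by'|\Big]\le C\,\E\Big[\norm{\by'}^d\prod_{l=1}^{4-d}|\ba_l^\top\by'|\Big]\le Cp^{d/2}.
\]
We used H\"older's inequality in $\by$ and then in $\by'$, with $\E\norm{\by}^4\le Cp^2$. In $\Sigma_{ab}\Sigma_{cd}$, a factor with two free slots has norm at most $\sqrt p$, and any other factor has norm at most one. The last claim follows from $\norm R\le1/\delta$ and $\E(\by^\top B\by)^2\le\norm{\E\by^{\otimes4}}_F\norm B_F^2$.
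\end{proof}

A \emph{network} is a multigraph without loops with a copy of $T$ at each vertex. Each slot of each copy is either contracted with a unit vector or joined by an edge to a slot at another vertex. Each edge carries a matrix of norm at most $C$. The \emph{value} of the network is the full contraction. A vertex is \emph{exposed} if some neighbor is joined to it by exactly one edge.

\begin{lem}\label{lem:net}
A network with $v$ vertices, $e$ edges and $s$ exposed vertices has value at most $C^vn^{e/2-s/80}$ in modulus. If some pairs of parallel edges carry a joint operator on $\mathbb C^p\otimes\mathbb C^p$ in place of two matrices, the bound is multiplied by the norms of these operators.
\end{lem}

\begin{proof}
Order the vertices and orient each edge from its earlier end to its later end. Each vertex defines a linear map from the tensor product of its incoming edge spaces to that of its outgoing ones. The value is the composition of these maps and of the edge operators, each tensored with the identity on the other open edges. Its modulus is at most the product of their operator norms. (A similar factorization is used by \citealp{ms}.)

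By Lemma~\ref{lem:T}, a vertex of degree $d$ has operator norm at most $Cn^{d/4}$. If it has exactly one incoming edge, its input is a vector in $\mathbb C^p$, and the same lemma gives $Cn^{(d-1)/4}$. The degrees sum to $2e$.

Now choose the order uniformly at random. Consider an exposed vertex with $k\le4$ distinct neighbors. With probability $1/(k(k+1))\ge1/20$, a given singly joined neighbor comes first among these $k+1$ vertices and the vertex itself comes second. It then has exactly one incoming edge. Hence some order has at least $s/20$ such vertices, and each gains a factor $n^{-1/4}$.
\end{proof}

From now on assume also $\rho\le1-\delta$, and set
\[
\epsilon=\delta^2/8,\qquad \bar\rho=1-\delta/2,\qquad M_*=\epsilon^{-1}\Pi+(1-\delta/8)^{-1}R .
\]
A matrix $M$ is \emph{admissible} if it is diagonal in the basis $(\bu_i)$ and its diagonal entries are bounded in modulus by those of $M_*$. Then $M=M_*^{1/2}DM_*^{1/2}$ with $\norm D\le1$. Let $\mathcal T=\E[\Delta\otimes\Delta]$, viewed as an operator on $\mathbb C^p\otimes\mathbb C^p$. We claim that
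\begin{equation}\label{eq:transfer}
\big\|(M_*^{1/2}\otimes M_*^{1/2})\,\mathcal T\,(M_*^{1/2}\otimes M_*^{1/2})\big\|\le n\bar\rho .
\end{equation}
Put $\bx=M_*^{1/2}\by$. The operator is $\E[(\bx\otimes\bx)(\bx\otimes\bx)^\top]$ minus an operator of norm at most $C$. Its norm is thus at most $\sup_{\norm B_F\le1}\E(\bx^\top B\bx)^2+C$, with $B$ real. Write $\bx=(1-\delta/8)^{-1/2}\ty+\epsilon^{-1/2}\ip{\by}{\bu}\bu$. The terms of $\bx^\top B\bx$ that involve the second summand are products of two bounded linear forms in $\by$, so their $L^2$ norms are at most $C$. Therefore $\norm{\bx^\top B\bx}_{L^2}\le(1-\delta/8)^{-1}\sqrt{n\rho}+C$. Since $(1-\delta/8)^{-2}(1-\delta)\le1-3\delta/4$, this proves \eqref{eq:transfer}.

A \emph{chain} of length $j\ge1$ is an expression $\ba^\top\Delta_1M_1\Delta_2\cdots M_{j-1}\Delta_j\bb$ with unit vectors $\ba,\bb$ and admissible $M_l$. For a function $h$ of $j$ matrices, write
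\[
\cU[h]=\frac1{(n)_j}\sum_{i_1,\dots,i_j\ \text{distinct}}h(\Delta_{i_1},\dots,\Delta_{i_j}).
\]
Inside $\cU[\cdot]$, each occurrence of an unindexed $\Delta$ denotes a different argument.

\begin{lem}\label{lem:chain}
Let $h$ be a product of $t\ge1$ chains in disjoint sets of arguments, of total length $j\le\log^2n$. Then
\[
\E|\cU[h]|^2\le(Cj/n)^t\,\bar\rho^{\,j},
\]
where $C$ does not depend on $t$ or $j$. If $t=1$, $j\ge2$, and $h$ is invariant under reversal of its arguments, then
\[
\E|\cU[h]|^2=\frac{2\,\E|h|^2}{(n)_j}+O\big(j^3\bar\rho^{\,j}n^{-1-1/80}\big).
\]
\end{lem}

\begin{proof}
The function $h$ is linear in each argument and $\E\Delta=0$. Terms with different index sets are therefore orthogonal, and
\[
\E|\cU[h]|^2=\frac1{(n)_j}\sum_{\pi\in S_j}\E\Big[h(\Delta_1,\dots,\Delta_j)\,\overline{h(\Delta_{\pi(1)},\dots,\Delta_{\pi(j)})}\Big].
\]
Each term is the value of a network on $j$ vertices with $2(j-t)$ edges. Each of the two copies of $h$ contributes $t$ disjoint paths. Call an edge of the first copy \emph{broken} if no edge of the second copy joins the same two vertices. Suppose that $\beta$ edges are broken. Deleting them cuts the first copy into $t+\beta$ paths, which we call blocks. Each block is also a path in the second copy, traversed in one of two directions. A permutation is determined by its broken edges and by the position and direction of each block. So at most $j^\beta(2j)^{t+\beta}$ permutations have $\beta$ broken edges.

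In a block with $\ell\ge3$ vertices, contract the $\ell-2$ interior vertices. This leaves a pair of parallel edges between the two ends, carrying a joint operator. The operator is a product of $\ell-2$ factors $\mathcal T$, separated and flanked by factors $M\otimes M'$ with $M,M'$ admissible. The direction of traversal is irrelevant because all the matrices are symmetric. By \eqref{eq:transfer}, the operator has norm at most $C(n\bar\rho)^{\ell-2}$.

Let $i$ be the total number of vertices removed. The new network has $j-i\le2(t+\beta)$ vertices and $2(j-t-i)$ edges. Each broken edge joins different blocks and is still a single edge. The broken edges form a forest, so at least $\beta$ vertices are exposed. Since $\bar\rho\ge1/2$, Lemma~\ref{lem:net} bounds the term by
\[
C^{t+\beta}\,n^{j-t-i-\beta/80}\,(n\bar\rho)^i\le C^{t+\beta}\,\bar\rho^{\,j}\,n^{j-t-\beta/80}.
\]
As $(n)_j\ge n^j/2$, the total is at most $(Cj/n)^t\bar\rho^{\,j}\sum_{\beta\ge0}(Cj^2n^{-1/80})^\beta$. The series is at most $2$, which proves the first claim. For $t=1$, the permutations with $\beta=0$ are the identity and the reversal. Summing over $\beta\ge1$ gives the second claim.
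\end{proof}

\section{Formal proof of Theorem~\ref{thm:main}}\label{app:main}

Let $h_j=\bu^\top\Delta_1R\Delta_2\cdots R\Delta_j\bu$, \ $H_j=\cU[h_j]$ and $S=\sum_{j=1}^LH_j$. The $H_j$ are orthogonal, and Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:Hj}
n\,\E H_j^2\le Cj\bar\rho^{\,j},\qquad \norm S_{L^2}\le Cn^{-1/2}.
\end{equation}

\subsection{The expansion and part (a)}

Let $G=G(z)=(z-\Sigma)^{-1}$. Then $G=\Pi/(z-1)+R(z)$, where $R(z)=\sum_{i\ge2}\bu_i\bu_i^\top/(z-\sigma_i)$. Substituting $A_i=\Sigma+\Delta_i$ in \eqref{eq:U} gives
\begin{equation}\label{eq:contour}
U_L=\sum_{j=0}^L\ \sum_{k_0+\dots+k_j=L-j}\cU[\Sigma^{k_0}\Delta\Sigma^{k_1}\cdots\Delta\Sigma^{k_j}]
=\sum_{j=0}^L\frac1{2\pi \mathrm i}\oint z^L\,\cU[G(\Delta G)^j]\,dz .
\end{equation}
The second equality holds on a large circle, by expanding $G=\sum_k\Sigma^kz^{-k-1}$. We deform this circle into $\Gamma_0=\{|z|=1-\epsilon\}$ and $\Gamma_1=\{|z-1|=1/L\}$, which together enclose the spectrum. If $|z|\ge1-\epsilon$ and $i\ge2$, then $|z-\sigma_i|\ge(1-\delta/8)(1-\sigma_i)$. So $G(z)$ is admissible on $\Gamma_0$, and $R(z)$ is admissible and analytic on the disc $|z-1|\le\epsilon$.

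\paragraph{The contour $\Gamma_0$.}
By Lemma~\ref{lem:chain} with $t=1$, its contribution to $\ba^\top U_L\bb$ has $L^2$ norm at most $C(1-\epsilon)^L\le Cn^{-2}$ for any unit $\ba,\bb$. Its contribution to the trace has $L^2$ norm at most $C/n$.

\paragraph{The trace on $\Gamma_1$.}
The term $j=0$ contributes $1$. For $j\ge1$, cyclicity of the trace and symmetry of $\cU$ give
\[
\tr\cU[G(\Delta G)^j]=-\frac1j\frac{d}{dz}\tr\cU[(\Delta G)^j].
\]
After integration by parts, the $j$-th term is $\frac{L}{2\pi\mathrm i\,j}\oint_{\Gamma_1}z^{L-1}\tr\cU[(\Delta G)^j]\,dz$. Expand each $G$ as $\Pi/(z-1)+R(z)$, and let $t$ count the factors $\Pi$.

The term with $t=0$ is analytic and integrates to zero. The $j$ terms with $t=1$ are equal and together contribute $LH_j$. For $t\ge2$ there are at most $L^t$ terms, each equal to $(z-1)^{-t}\cU[h]$ with $h$ a product of $t$ chains. Each has $L^2$ norm at most $L^t(CL/n)^{t/2}$. Since $|z|^{L-1}\le e$ on $\Gamma_1$, their total over $j$ and $t$ has $L^2$ norm at most $CL\sum_{t\ge2}(CL^{5/2}n^{-1/2})^t$. Hence
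\begin{equation}\label{eq:trace}
\tr U_L=1+LS+O_{L^2}(L^6/n).
\end{equation}
Taking the $L$-th root and using \eqref{eq:Hj},
\begin{equation}\label{eq:lin}
\hat\sigma=1+S+O_P(L^5/n)=1+O_P(n^{-1/2}).
\end{equation}

\paragraph{Bilinear forms on $\Gamma_1$.}
The term $j=0$ of $\ba^\top U_L\bb$ contributes $\ba^\top\Pi\bb$. For $j\ge1$, expand only the $j-1$ interior factors $G$ in \eqref{eq:contour}. The vectors $G\ba$ and $G\bb$ have norm at most $CL$. A term with $t-1\ge1$ interior factors $\Pi$ is a multiple of a product of $t$ chains. The preceding count bounds the total contribution of these terms by $CL^6/n$ in $L^2$.

The remaining terms contribute the residue at $1$ of $z^L\varphi(z)/(z-1)^2$, where
\[
\varphi(z)=\ba^\top\big(\Pi+(z-1)R(z)\big)\sum_{j=1}^L\cU\big[\Delta(R(z)\Delta)^{j-1}\big]\,\big(\Pi+(z-1)R(z)\big)\bb .
\]
This residue is $L\varphi(1)+\varphi'(1)$, and $\varphi(1)=S\,\ba^\top\Pi\bb$. Lemma~\ref{lem:chain} gives $\norm{\varphi(z)}_{L^2}\le Cn^{-1/2}$ for $|z-1|\le\epsilon$. Cauchy's formula then gives $\norm{\varphi'(1)}_{L^2}\le Cn^{-1/2}$. With \eqref{eq:trace},
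\begin{equation}\label{eq:bil}
\ba^\top U_L\bb=(\ba^\top\Pi\bb)\tr U_L+O_{L^2}(n^{-1/2}).
\end{equation}
Since $\tr U_L\to1$ in probability, part (a) follows.

\subsection{Asymptotic normality: part (b)}

\paragraph{The variance.}
We have $n\E H_1^2=\Var(\ip{\by}{\bu}^2)$. Since $R^{1/2}\Delta\bu=\ip{\by}{\bu}\ty$, integrating out the arguments of $h_j$ one at a time gives, for $j\ge2$,
\[
n^{1-j}\,\E h_j^2=\frac1n\big\langle B_0,\cK_0^{\,j-2}B_0\big\rangle,\qquad \cK_0B=\cK B-\frac1n\tilde\Sigma B\tilde\Sigma .
\]
Here $\norm{\cK_0-\cK}\le C/n$, and $\norm{B_0}_F^2\le Cn$ because $\norm{B_0}\le C$. Each $h_j$ is invariant under reversal. The second part of Lemma~\ref{lem:chain} therefore yields $n\E S^2=V_n+o(1)$.

By \eqref{eq:Hj} and \eqref{eq:lin}, it now suffices to fix $J$ and show that $Z=\sqrt n\sum_{j\le J}H_j$ satisfies
\begin{equation}\label{eq:cf}
\E e^{\mathrm i\theta Z}-e^{-\theta^2\E Z^2/2}\to0\qquad\text{for every }\theta\in\R .
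\end{equation}
Constants below may depend on $J$ and $\theta$.

\paragraph{Reduction to Gaussian matrices.}
We use Lindeberg's method. We may assume $r=q/2\in(2,3]$. Replace the $\Delta_i$, one at a time, by independent centered Gaussian symmetric matrices with the same covariance tensor $T$. This does not change $\E Z^2$.

For a matrix $X$ of either kind and unit $\ba,\bb$ we have $\norm{\ba^\top X\bb}_{L^r}\le C$. Minkowski's inequality then gives $\big\|\norm{X\bb}\big\|_{L^r}\le C\sqrt n$. Successive conditioning shows that $\norm{h_j}_{L^r}\le Cn^{(j-1)/2}$ for any combination of the two kinds.

At the $i$-th replacement write $Z=Z_i+Y_i$, where $Y_i$ collects the terms that contain the index $i$. Then $Z_i$ does not involve the $i$-th matrix and $Y_i$ is linear in it. The part of $Y_i$ of order $j$ is a sum of terms $f_I$ over $O(n^{j-1})$ index sets $I$. Each $f_I$ is centered in each of its arguments and has $\norm{f_I}_{L^r}\le Cn^{-j/2}$.

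Martingale differences satisfy $\norm{\sum_k D_k}_{L^r}^2\le C\sum_k\norm{D_k}_{L^r}^2$, by the inequalities of Burkholder and Minkowski. Apply this $j$ times, grouping by the largest index, then by the second largest, and so on. We get $\norm{\sum_If_I}_{L^r}^2\le C\sum_I\norm{f_I}_{L^r}^2\le C/n$. Thus $\E|Y_i|^r\le Cn^{-r/2}$, before and after the replacement.

Given the other matrices, the replacement preserves the first two moments of $Y_i$. Since $|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le|x|^r$, the total change in $\E e^{\mathrm i\theta Z}$ is at most $Cn^{1-r/2}\to0$.

\paragraph{Moments in the Gaussian case.}
Fix $k$ and expand $Z^k$ into products of $k$ chains. Consider a choice of chain lengths with sum $N$. Its prefactor is $n^{k/2-N}(1+O(1/n))$. Wick's formula gives a sum over perfect matchings of the $N$ positions. Matched positions must carry the same sample index, so they lie in different chains. Each such matching is compatible with $n^{N/2}(1+O(1/n))$ index assignments, and its value is that of a network with $N-k$ edges. By Lemma~\ref{lem:net}, it contributes $O(n^{-s/80})$, where $s$ is its number of exposed vertices.

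Only matchings with $s=0$ survive. In such a matching, consider a vertex shared by two chains. Every edge of one chain at this vertex is parallel to an edge of the other, so each neighboring vertex is shared by the same two chains. The chains are therefore matched in pairs along their whole length, and the value factorizes over the pairs. It follows that $\E Z^k=o(1)$ for odd $k$, and $\E Z^k=(k-1)!!\,(\E Z^2)^{k/2}+o(1)$ for even $k$. The method of moments, along subsequences on which $\E Z^2$ converges, proves \eqref{eq:cf}.

\subsection{Computation: part (c)}

Give each sample an independent uniform color in $\{1,\dots,L\}$. Let $U^{\rm col}$ be \eqref{eq:U} restricted to tuples with $L$ different colors and multiplied by $L^L/L!\le e^L$. Its conditional mean given the data is $U_L$.

Let $C_l$ be the sum of the $A_i$ of color $l$. For sets $\mathcal S$ of colors, define $W(\emptyset)=I$ and $W(\mathcal S)=\sum_{l\in\mathcal S}W(\mathcal S\setminus\{l\})C_l$. The restricted sum is $W(\{1,\dots,L\})$, which takes at most $L2^L$ matrix products to compute.

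For an $L$-set $I$ of samples, let $F_I$ be the sum of $\ba^\top A_{i_1}\cdots A_{i_L}\bb$ over the orderings of $I$. This is a symmetric function of its samples, so
\[
\E F_IF_{I'}=\E\big(\E[F_I\mid\by_i,\ i\in I\cap I']\big)^2\ge0 .
\]
Deleting sets from the sum therefore cannot increase its second moment. By \eqref{eq:trace} and \eqref{eq:bil}, $\E(\ba^\top U^{\rm col}\bb)^2\le e^{2L}\,\E(\ba^\top U_L\bb)^2\le Ce^{2L}$. The average over $\lceil n^4e^{2L}\rceil$ independent colorings approximates each bilinear form of $U_L$ within $Cn^{-2}$ in $L^2$, and the trace within $C/n$. So \eqref{eq:trace} and \eqref{eq:bil} hold for this average. \qed

\section{Proofs of Theorem~\ref{thm:sharp} and Corollaries~\ref{cor:gauss}--\ref{cor:kurt}}\label{app:sharp}

We use the following identity. For $\bx\sim N(0,D)$ and symmetric $B$,
\begin{equation}\label{eq:wick}
\E(\bx^\top B\bx)^2=\ip{B}{D}^2+2\tr(BDBD).
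\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Work in an eigenbasis of $\Sigma_0$. For each choice of signs, let
\[
v_i=\pm\frac{d_i}{\sqrt{n\rho_0(\sigma-d_i)}},\qquad \by=\zeta(\bz+\zeta\varepsilon\bv),
\]
where $\varepsilon$ is an independent uniform sign. Let $P_\bv$ be the law of $\by$. Its covariance is $\Sigma=\Sigma_0+\kappa\bv\bv^\top$. By construction $\kappa\sum_iv_i^2/(\sigma-d_i)=1$, so $\sigma$ is an eigenvalue of $\Sigma$ and $\norm\bv^2\le\sigma/\kappa$. Interlacing gives $\sigma_2\le\max_id_i$, and so $\sigma_1=\sigma$. The laws are uniformly sub-Gaussian because $\zeta$ is bounded.

For $\norm B_F\le1$, the terms of $\ty^\top B\ty$ that involve $\bv$ have bounded $L^2$ norm. By \eqref{eq:wick},
\[
\sqrt{n\rho}=\sqrt\kappa\,\norm{R^{1/2}\Sigma_0R^{1/2}}_F+O(1)=\sqrt\kappa\,\norm{\tilde\Sigma}_F+O(1).
\]
Interlacing gives $\kappa\norm{\tilde\Sigma}_F^2=n\rho_0+O(1)$. Hence $\rho=\rho_0+o(1)$.

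For contiguity we use the second moment method, as in \citet{pwbm}; the Gaussian case with $\Sigma_0=I$ goes back to \citet{omh}. Reveal $\zeta_1,\dots,\zeta_n$, which have the same law under both hypotheses. Let $\mathcal L$ be the likelihood ratio of the mixture, let $t=\sum_k\zeta_k^4$, and let $X=\bv^\top\Sigma_0^{-1}\bv'$ for two independent choices of signs. Then
\[
\E_0[\mathcal L^2\mid\zeta_1,\dots,\zeta_n]=\E_X\prod_k\cosh(\zeta_k^2X)\le\E_Xe^{tX^2/2}.
\]
The variable $X$ is a weighted sum of independent signs, with variance $\varsigma^2=\sum_iv_i^4/d_i^2=1/(\kappa n\rho_0)$. With $g\sim N(0,1)$ and $t\varsigma^2<1$,
\[
\E_Xe^{tX^2/2}=\E e^{\sqrt t\,gX}\le\E e^{t\varsigma^2g^2/2}=(1-t\varsigma^2)^{-1/2}.
\]
Now $t\varsigma^2=1/\rho_0+o_P(1)$. So the conditional second moment is bounded on an event whose probability tends to one under both hypotheses. The Cauchy--Schwarz inequality gives contiguity. For the last claim, apply contiguity to the event that the estimate exceeds $(1-\delta/2)\sigma$.
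\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
By \eqref{eq:wick}, $\cK$ differs from the rank-one operator $B\mapsto n^{-1}\ip{\tilde\Sigma}{B}\tilde\Sigma$ by $O(1/n)$ in norm. This gives the formula for $\rho$. Since $\ip{\by}{\bu}$ is independent of $\ty$, we have $B_0=\sigma_1\tilde\Sigma$. Then \eqref{eq:V} gives $V_n=2\sigma_1^2+2\sigma_1^2\rho/(1-\rho)+o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kurt}]
In \eqref{eq:rho} we may take $B$ symmetric, and then positive semidefinite, by replacing it with $|B|$. For an independent $\bg\sim N(0,I)$,
\[
\E(\ty^\top B\ty)^2=\tfrac13\E\ip{\ty}{B^{1/2}\bg}^4\le\frac{\kappa}{\omega^2}\,\E(\bg^\top B\bg)^2\le\frac{\kappa(p+2)}{\omega^2}\norm B_F^2 .
\]
So $\limsup\rho\le\kappa\gamma_*/\omega^2$, which proves the first claim. For the second, apply Theorem~\ref{thm:sharp} with $\Sigma_0=I$, $\sigma=1+\omega$ and $\E\zeta^4=\kappa$. Then $\bu$ is parallel to $\bv$, and every unit direction orthogonal to it has fourth moment exactly $3\kappa$.
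\end{proof}

\section{Formal proof of Theorem~\ref{thm:online}}\label{app:online}

Rescaling to $\sigma_1=1$ leaves the form of \eqref{eq:ino} unchanged. It multiplies the step of the initial Oja phase by a factor bounded above and below; call the result $\eta'\asymp\eta$. The assumptions give $m=o(n)$ and $\eta m/\log n\to\infty$. For unit $\ba,\bb$, (M$_8$) gives
\begin{equation}\label{eq:noise}
\norm{\ba^\top\Delta\bb}_{L^4}\le C,\qquad \big\|\norm{\Delta\bb}\big\|_{L^4}\le C\sqrt p .
\end{equation}

\paragraph{Initialization.}
Let $\tilde\bz_k=\bz_k/(1+\eta')^k$, \ $\alpha_k=\E\ip{\bu}{\tilde\bz_k}^2$ and $\beta_k=\E\norm{(I-\Pi)\tilde\bz_k}^2$. The sequence $\ip{\bu}{\tilde\bz_k}$ is a martingale. By \eqref{eq:noise}, the spectral gap and $\eta p\to0$,
\[
\alpha_k\le\alpha_{k-1}+C\eta^2(\alpha_{k-1}+\beta_{k-1}),\qquad
\beta_k\le(1-c\eta)\beta_{k-1}+C\eta^2p\,\alpha_{k-1}.
\]
We have $\alpha_0=1$ and $\beta_0\le p$. As long as the earlier $\alpha$'s are at most $2$, these give $\beta_k\le pe^{-c\eta k}+C\eta p$ and $\alpha_k-1\le C\eta p+C\eta^2n=o(1)$. By induction both bounds hold for all $k\le m$.

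Thus $\tilde\bz_m=\ip{\bu}{\bz_0}\bu+o_P(1)$ in norm, where $\ip{\bu}{\bz_0}\sim N(0,1)$. After changing the sign of $\bu$ if necessary, $\norm{\hat\bu-\bu}=o_P(1)$. Chebyshev's inequality then gives $\norm{\bw_{2m}-\bu}=o_P(1)$. We condition on the first $2m$ samples and on $\bz_0$, and restart the clock. So we may assume that $\bw_0$ is deterministic with $\norm{\bw_0-\bu}\to0$. The estimator averages $\lambda_k$ over $m\le k<m+N$, where $N=n-3m$.

\paragraph{A contracting modification.}
Fix a small $r>0$. Let $\vartheta$ be smooth, with $\vartheta(x)=x$ for $x\le r$, with $0\le\vartheta'\le1$, and constant for $x\ge2r$. Define
\[
\chi(\bw)=\bu+\vartheta(\norm{\bw-\bu})\frac{\bw-\bu}{\norm{\bw-\bu}},\qquad \phi(\bw)=\frac{\chi(\bw)}{\norm{\chi(\bw)}} .
\]
The map $\chi$ is $1$-Lipschitz and takes values within $2r$ of $\bu$. The first two derivatives of $\phi$ are bounded, as multilinear maps, by constants that do not depend on $p$. The derivative of $\bw\mapsto\bw/\norm\bw$ at $\bu$ is $I-\Pi$, and $\norm{\Sigma(I-\Pi)}\le1-\delta$. So for $r=r(\delta)$ small enough, $\norm{\Sigma D\phi}\le1-\delta/2$ and $\ip{\bu}{\phi}\ge1/2$ everywhere.

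Consider the chain
\begin{equation}\label{eq:mod}
\bw_k=F(\bw_{k-1})+\eta\Delta_k\phi(\bw_{k-1}),\qquad F(\bw)=(1-\eta)\bw+\eta\Sigma\phi(\bw).
\end{equation}
The map $F$ fixes $\bu$ and is $(1-\eta\delta/2)$-Lipschitz. The chain agrees with \eqref{eq:ino} while it stays within $r$ of $\bu$. From now on $\bw_k$ denotes \eqref{eq:mod}.

Let $X_k=\norm{\bw_k-\bu}^2$. By \eqref{eq:noise}, $\E[X_k\mid\bw_{k-1}]\le(1-\eta\delta/2)X_{k-1}+C\eta^2p$, so $\sup_k\E X_k\to0$. The differences $X_k-\E[X_k\mid\bw_{k-1}]$ have second moment at most $C(\eta^2+\eta^4p^2)\le C\eta^2$. By Doob's inequality, the largest modulus $M$ of their first $n$ partial sums is $O_P(\eta\sqrt n)$. Summation by parts gives
\[
\max_{k\le n}X_k\le X_0+C\eta p+2M=o_P(1).
\]
The two chains therefore coincide with probability tending to one.

\paragraph{Concentration.}
Let $f:\R^p\to\R$ have first and second derivatives bounded by $C$ in operator norm. We claim that
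\begin{equation}\label{eq:conc}
\Var f(\bw_k)\le C\eta\quad(k\ge0),\qquad |\E f(\bw_{k+1})-\E f(\bw_k)|\le n^{-3}\quad(k\ge m).
\end{equation}
For an arbitrary starting point, let $\dot\bw_k$ and $\ddot\bw_k$ be the first and second derivatives of $\bw_k$ with respect to that point in a fixed unit direction. A centered random vector $\bx$ satisfies
\[
\E\norm{\ba+\bx}^4\le\norm\ba^4+8\norm\ba^2\E\norm\bx^2+3\E\norm\bx^4 .
\]
Differentiating \eqref{eq:mod} and using \eqref{eq:noise}, we obtain
\[
\E\norm{\dot\bw_k}^4\le\big((1-\eta\delta/2)^4+C\eta^2p\big)\E\norm{\dot\bw_{k-1}}^4\le(1-c\eta)\E\norm{\dot\bw_{k-1}}^4 .
\]
Given the past, $\ddot\bw_k$ has a mean of norm at most $(1-\eta\delta/2)\norm{\ddot\bw_{k-1}}+C\eta\norm{\dot\bw_{k-1}}^2$. Its conditional variance is at most $C\eta^2p(\norm{\ddot\bw_{k-1}}^2+\norm{\dot\bw_{k-1}}^4)$. By convexity of the square,
\[
\E\norm{\ddot\bw_k}^2\le(1-c\eta)\E\norm{\ddot\bw_{k-1}}^2+C\eta\,\E\norm{\dot\bw_{k-1}}^4 .
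\]
Both expectations are thus at most $Ce^{-c\eta k}$. It follows that $f_k(\bw)=\E[f(\bw_k)\mid\bw_0=\bw]$ has first and second derivatives bounded by $Ce^{-c\eta k}$.

Decompose $f(\bw_k)$ along its Doob martingale, and expand $f_{k-l}(\bw_l)$ around $F(\bw_{l-1})$ with a second-order remainder. The linear term is $\eta$ times a bilinear form in $\Delta_l$, to which the first bound in \eqref{eq:noise} applies. The remainder is controlled by the second bound. We get
\[
\Var f(\bw_k)=\sum_{l=1}^k\E\Var\big(f_{k-l}(\bw_l)\mid\bw_{l-1}\big)\le\sum_{l=1}^kCe^{-c\eta(k-l)}(\eta^2+\eta^4p^2)\le C\eta .
\]
Also $|\E f(\bw_{k+1})-\E f(\bw_k)|=|\E f_k(\bw_1)-f_k(\bw_0)|\le Ce^{-c\eta k}$. This proves \eqref{eq:conc}.

\paragraph{Summing the identity.}
Put $a_k=\ip{\bu}{\bw_k}$, \ $Q_k=\ip{\bu}{\phi(\bw_k)}$, \ $e_k=a_k-Q_k$ and $\bar Q=\E Q_m$. From \eqref{eq:mod},
\begin{equation}\label{eq:tele}
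a_{k+1}-a_k=-\eta e_k+\eta\,\bu^\top\Delta_{k+1}\phi(\bw_k).
\end{equation}
Let $m\le k\le m+N$. Taking expectations and using \eqref{eq:conc} gives $|\E e_k|\le n^{-2}$. Then \eqref{eq:conc} shows that $e_k$, $Q_k-\bar Q$ and $a_k-a_m$ all have $L^2$ norm $O(\sqrt\eta)$.

On the event that the chain stays within $r$ of $\bu$,
\[
\lambda_k-1=e_k/Q_k=e_k/\bar Q+O(|e_k||Q_k-\bar Q|).
\]
Averaging this and using \eqref{eq:tele},
\[
\bar\lambda-1=\frac1{\bar QN}\sum_{k=m}^{m+N-1}\bu^\top\Delta_{k+1}\phi(\bw_k)-\frac{a_{m+N}-a_m}{\bar Q\eta N}+O_P(\eta).
\]
The last two terms are $O_P\big((n\sqrt\eta)^{-1}+\eta\big)=o_P(n^{-1/2})$. The sum is a martingale, $\bar Q\to1$, and $\sup_k\E\norm{\phi(\bw_k)-\bu}^2\to0$. So we may replace $\phi(\bw_k)$ by $\bu$ and $\bar Q$ by $1$ at a cost $o_P(n^{-1/2})$. Restoring the $3m=o(n)$ omitted samples has the same cost. Since $\bu^\top\Delta_k\bu=\ip{\by_k}{\bu}^2-1$, the theorem follows. \qed

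\section{Formal proof of Theorem~\ref{thm:cov}}\label{app:cov}

Let $d=p-1$ and $N=n/2$. Write $\nu^{(k)}$ for the spectrum of a $d\times d$ white Wishart matrix with $k$ degrees of freedom. For $x\ge0$, let $[x]$ be the point of $[1/2,3/2]$ nearest to $x/N$. For $b\in[4,5]$ and $\mu\in\R_+^d$, define
\[
\Psi_b(\mu)=\sum_i\frac{[\mu_i]}{b-[\mu_i]},\qquad \Lambda_b(\mu)=\sum_i\log\frac{b-[\mu_i]}{[\mu_i]} .
\]
We have $d/9\le\Psi_b\le3d/5$. For small $c_0$, the intermediate value theorem gives $b\in[4,5]$ with
\begin{equation}\label{eq:b}
bN/4=N+\E\Psi_b(\nu^{(\lfloor N\rfloor)}),\qquad\text{and hence}\qquad b-4\asymp p/n .
\end{equation}
Let $\mathcal P$ consist of the laws
\[
P_{0,\bu}=\tfrac12\mathcal N(0,I+3\Pi)+\tfrac12\delta_0,\qquad P_{1,\bu}=\tfrac12\mathcal N(0,I-\Pi)+\tfrac12\mathcal N(0,b\Pi),
\]
over all unit vectors $\bu$, where $\mathcal N$ is the Gaussian law and $\delta_0$ is the point mass at zero. Their leading eigenvalues are $2$ and $b/2$. They are uniformly sub-Gaussian, and $\rho\le Cp/n\le1/2$ for small $c_0$.

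Draw $\bu$ uniformly. By Le Cam's two-point argument, it suffices to show that the two resulting laws of $n\hat\Sigma$ have total variation distance at most $1-c$. Both are orthogonally invariant, so we need only compare their spectra.

Let $m$ be the number of samples from the first mixture component. It has the same law under both hypotheses, and $|m-N|\le\sqrt n$ with probability at least $3/4$. Fix such an $m$. All estimates below are uniform in it.

\paragraph{The two densities.}
Under hypothesis 1, the spectrum consists of $\theta\sim b\chi^2_{n-m}$ and an independent $\mu\sim\nu^{(m)}$. Their joint density is $f_1=\varpi(\theta)w(\mu)$, where $\varpi$ and $w$ are the marginal densities. On $\{\theta>\max_i\mu_i\}$, the density of the ordered spectrum is at least $f_1$.

Under hypothesis 0, $n\hat\Sigma$ is Wishart with $m$ degrees of freedom and inverse covariance $I-\frac34\Pi$. Let $\theta$ be its top eigenvalue and $\mu$ the others. The Wishart eigenvalue density \citep[Theorem~3.2.18]{muir} is
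\[
f_0\propto w(\mu)\,\theta^{(m-p-1)/2}e^{-\theta/2}\prod_i\frac{\theta-\mu_i}{\sqrt{\mu_i}}\int_{S^{p-1}}\exp\Big(\tfrac38\Big(\theta x_0^2+\sum_i\mu_ix_i^2\Big)\Big)\,d\bx .
\]
Substitute $x_0^2=1-\sum_{i\ge1}x_i^2$. On the unit ball, $(x_1,\dots,x_d)$ has density proportional to $(1-\sum_{i\ge1}x_i^2)^{-1/2}$. This gives
\begin{gather*}
f_0\propto w(\mu)\,e^{\ell_\mu(\theta)}J(\theta,\mu)\prod_i\mu_i^{-1/2},\\
\ell_\mu(\theta)=\frac{m-p-1}2\log\theta-\frac\theta8+\frac12\sum_i\log(\theta-\mu_i),\qquad
J=\E\big[(1-\norm\bg^2)^{-1/2};\ \norm\bg<1\big],
\end{gather*}
where the $g_i$ are independent centered Gaussians with variances $4/(3(\theta-\mu_i))$.

\paragraph{A typical region.}
Let $\mathcal D=\{\theta/N\in[3,6],\ \mu_i/N\in[1/2,3/2]\text{ for all }i\}$. For small $c_0$, the eigenvalues of a white Wishart matrix of size at most $p$ with $m$ degrees of freedom lie in $[0.9m,1.1m]$ with probability tending to one \citep{ds}. Under hypothesis 0, the compression of $n\hat\Sigma$ to $\bu^\perp$ has spectrum distributed as $\nu^{(m)}$, and this spectrum interlaces $(\theta,\mu)$. Also $n\hat\Sigma$ is a white Wishart matrix conjugated by $(I+3\Pi)^{1/2}$, and $\theta\ge n\bu^\top\hat\Sigma\bu\sim4\chi_m^2$. So $\mathcal D$ has probability tending to one under both hypotheses.

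On $\mathcal D$ we have $3/4\le J\le8$. Indeed, each $g_i$ has variance at most $1/N$, so $\E\norm\bg^2\le d/N\le1/4$ and Markov's inequality gives the lower bound. Given the direction of $\bg$, the variable $\norm\bg^2$ is distributed as $\chi_d^2/k$ for some $k\ge N$. Its density is nonincreasing beyond $1/4$, and hence at most $4$ on $[1/2,1]$. Therefore $J\le\sqrt2+4\int_{1/2}^1(1-x)^{-1/2}dx\le8$.

On $\mathcal D$ we also have $-\ell_\mu''\asymp1/n$. At $\theta_*=bN$, equation \eqref{eq:b} gives
\begin{equation}\label{eq:score}
2\theta_*\ell_\mu'(\theta_*)=m-2-\frac{\theta_*}4+\Psi_b(\mu)=(m-N-2)+\Psi_b(\mu)-\E\Psi_b(\nu^{(\lfloor N\rfloor)}).
\end{equation}

\paragraph{Comparing the densities.}
For a white Wishart matrix, $\Psi_b$ and $\Lambda_b$ are $C\sqrt{p/n}$-Lipschitz functions of the underlying Gaussian matrix in the Frobenius norm. By the Gaussian Poincar\'e inequality their variances are bounded. Each is a sum of a bounded monotone function of the eigenvalues. By interlacing, each changes by $O(1)$ when one sample is added, or when $\mu$ is replaced by the spectrum of the compression to $\bu^\perp$. So for a large constant $C_1$, the event
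\[
\mathcal E_1=\Big\{|\Psi_b(\mu)-\E\Psi_b(\nu^{(\lfloor N\rfloor)})|\le C_1\sqrt n,\quad|\Lambda_b(\mu)-\E\Lambda_b(\nu^{(m)})|\le C_1\Big\}
\]
has probability at least $0.9$ under both hypotheses.

On $\mathcal D\cap\mathcal E_1$, \eqref{eq:score} gives $|\ell_\mu'(\theta_*)|\le Cn^{-1/2}$. Together with $-\ell_\mu''\asymp1/n$ and $J\asymp1$, this shows that under hypothesis 0, given $\mu$ and $\mathcal D\cap\mathcal E_1$, the variable $(\theta-\theta_*)/\sqrt n$ has uniformly Gaussian tails. Under hypothesis 1 it is bounded in probability by Chebyshev's inequality. So for a large constant $C_2$, the event
\[
\mathcal E=\mathcal D\cap\mathcal E_1\cap\{|\theta-\theta_*|\le C_2\sqrt n\}
\]
has mass at least $1/2$ under both $f_0$ and $f_1$. On $\mathcal E$,
\[
\frac{f_0}{f_1}\propto\frac{e^{\ell_\mu(\theta)-\ell_\mu(\theta_*)}\;e^{\Lambda_b(\mu)/2}\;J(\theta,\mu)}{\varpi(\theta)} .
\]
Each of the four factors varies by at most a constant factor over $\mathcal E$. For $\varpi$, this holds because $\theta$ stays within a bounded number of standard deviations of its mean. Both masses lie in $[1/2,1]$, so $f_0/f_1\asymp1$ on $\mathcal E$. Hence $\int_{\mathcal E}\min(f_0,f_1)\ge c$. Averaging over $m$ bounds the total variation distance by $1-c$, as required. \qed

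\end{document}
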